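\documentclass[11pt,conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{ex}{Ex}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\Ber}{\mathrm{Bern}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\Cc}{C_{\mathrm c}}
\newcommand{\Cnc}{C_{\mathrm{nc}}}
\newcommand{\Cea}{C_{\mathrm{ea}}}
\newcommand{\Ced}{C_{\mathrm{ED}}}
\newcommand{\Cj}{C_{\mathrm{joint}}}

\begin{document}

\title{How Much of the Rate Loss on a BB84 Channel Can Look-Ahead or Entanglement Recover?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the \emph{rate loss} of the BB84 channel of Bernard and Padakandla, on which a bit is flipped with probability $\delta$ and then encoded in a random basis known only to the transmitter. First, we prove that knowing all the bases in advance recovers none of this loss when $1/9\le\delta\le1/2$: for every bias of the basis and every Hamming cost constraint, the regularized non-causal capacity equals the causal capacity. The same holds for every $\delta>0$ if the basis is sufficiently biased. The remaining cases stay open. Second, for every $\delta$ and without a cost constraint, we determine the entanglement-assisted capacity and show that look-ahead gains at most three quarters of what entanglement gains. Finally, in two explicit noise regimes, we find the largest rate to the first receiver of the associated $3$-user broadcast channel when the other two are served at capacity.
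\end{abstract}

\section{Introduction}

When the state of a channel is known to the transmitter (Tx) but not to the receiver (Rx), capacity usually drops. The size of this \emph{rate loss} can depend on whether the Tx learns the state causally \cite{Shannon} or sees the whole sequence in advance \cite{GP}. For classical channels both capacities have single-letter formulas, so the value of look-ahead can be computed. For a classical-quantum (CQ) channel with state at the Tx (QSTx), Boche, Cai and N\"otzel \cite{BCN} obtained a single-letter formula in the causal case and only regularized formulas in the non-causal case.

Bernard and Padakandla \cite{BP} recently introduced a non-commutative QSTx whose state selects one of the two BB84 bases (Ex.~\ref{ex:ptp}). They computed its causal capacity, showed that the first term of the regularized formula has the same value, and proved that an informed Rx does strictly better. That first term is only a lower bound on the non-causal capacity. We therefore ask: \emph{how much of the loss can the Tx actually take back?} In the noiseless case the question is geometric. A Tx that sees $n$ states in advance picks one vector from each of the $2^n$ product bases, and wants their mixture to have as little entropy as possible. It need not pick letter by letter.

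Our first finding (Thm.~\ref{thm:nc}) is that look-ahead recovers nothing if the flip probability $\delta$ lies in $[1/9,1/2]$, whatever the state bias and the Hamming cost. This determines the non-causal capacity in that range. The conclusion also holds for any $\delta>0$ when the state is sufficiently biased. The main tool is a sharp inequality for BB84 states (Thm.~\ref{thm:mgl}), valid in the same noise range and modelled on Mrs.\ Gerber's lemma of Wyner and Ziv \cite{WZ}. We do not determine the non-causal capacity for the remaining parameters, which include $\delta=0$.

Our second finding (Thm.~\ref{thm:ea}) holds for every $\delta$ and every state bias, without a cost constraint. We compute the entanglement-assisted capacity and prove that look-ahead gains at most three quarters as much as entanglement. Dupuis \cite{Dupuis} characterized assisted capacities with Tx side information in general, as an optimization over a quantum auxiliary system. Yao and Jafar \cite{YJ} showed that entanglement can help even a classical channel with causal state. Our contribution here is the closed form and its separation from the regularized unassisted capacity.

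This separation explains why the classical converse cannot be copied. That converse places earlier outputs in its auxiliary variable. Here those outputs are quantum, and a bound that admits an arbitrary quantum auxiliary also admits the entanglement-assisted strategy. We instead replace earlier outputs by those of a \emph{stronger classical} Rx. The replacement gives away information, but the excess is multiplied by a slope smaller than one, and enough noise makes it harmless. Auxiliary receivers are a known tool for classical converses \cite{GN}, and the slope plays the role of a strong data processing constant \cite{AG}.

We then turn to the $3$-user CQ broadcast channel ($3$-CQBC) of \cite{BP}, on which the sum of two users' inputs selects the basis seen by Rx~$1$. Following the classical work of Padakandla and Pradhan \cite{PP}, the authors of \cite{BP} give a sufficient condition under which coset codes deliver all three interference-free rates. They also ask for the largest rate to Rx~$1$ when Rxs $2$ and $3$ are at capacity. Thm.~\ref{thm:bc} answers this when the interfering rates are at most $(1-h_2(\delta_1))/2$, and also when $1-2\delta_1\le\frac79(1-2\delta_2)$. Here $\delta_1$ and $\delta_2$ are the flip probabilities of Rx~$1$ and of the better of the other two Rxs. The converses apply to all codes.

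\medskip\noindent\textbf{Notation.} Hilbert spaces are finite-dimensional. $H$ denotes Shannon or von Neumann entropy in bits, $h_2$ is binary entropy, $*$ is binary convolution, and $\mathsf X,\mathsf Y,\mathsf Z$ are the Pauli matrices. We write $A_i^n=(A_i,\dots,A_n)$ and $A^n=A_1^n$. With $\kappa=1/(2\ln2)$, put
\[
J(x)=h_2\Big(\frac{1+x}2\Big),\qquad
\psi(w)=\int_0^1\frac{dy}{1-wy^2},\qquad
\Phi(w)=\kappa\int_0^w\psi(t)\,dt .
\]
On $[-1,1)$ the function $\psi$ is positive, increasing and log-convex, being a mixture of log-convex functions. For $|w|<1$ it equals $\sum_{k\ge0}w^k/(2k+1)$. Thus $\Phi$ is increasing and strictly convex on $[-1,1]$, and
\[
F(x):=1-J(x)=\Phi(x^2),\qquad F''(x)=\frac{2\kappa}{1-x^2}.
\]

\section{Look-Ahead and Entanglement on a CQ Channel with Classical State}

We first fix the channel and the classes of codes to be compared.

\begin{ex}[\cite{BP}]\label{ex:ptp}
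Let $\rho_{0,0}=\proj0$, $\rho_{1,0}=\proj1$, $\rho_{0,1}=\proj+$ and $\rho_{1,1}=\proj-$. Fix $q\in[0,1]$ and $\delta,\tau\in[0,\frac12]$. The states $S_i$ are IID $\Ber(q)$. On input $x$ and state $s$, the Rx obtains a qubit $B$ in the state
\[
\bar\rho^{(\delta)}_{x,s}=(1-\delta)\rho_{x,s}+\delta\rho_{1-x,s}.
\]
The inputs must satisfy $\frac1n\sum_i\E X_i\le\tau$.
\end{ex}

The message $M$ is uniform and independent of $S^n$, and the average error probability must vanish. A causal encoder chooses $X_i$ from $(M,S^i)$, and a non-causal encoder chooses it from $(M,S^n)$. Both may randomize. Their capacities are $\Cc$ and $\Cnc$. In an entanglement-assisted code, the Tx and Rx share a state that is independent of $(M,S^n)$. The Tx obtains $X^n$ by measuring its part in a way that may depend on $(M,S^n)$. We call this capacity $\Cea$. The choice $\tau=\frac12$ amounts to having no cost constraint, since complementing all inputs only applies a unitary to the output.

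Throughout, $a=1-2\delta$. Following \cite{BP}, define
\begin{align*}
r(q)&=\sqrt{q^2+(1-q)^2},\\
d_*(q,\tau)&=\min\Big\{\sqrt{\alpha_0^2+\alpha_1^2}:\ |\alpha_0|\le1-q,\ |\alpha_1|\le q,\ \alpha_0+\alpha_1\ge1-2\tau\Big\}.
\end{align*}

\begin{theorem}[{\cite[Props.~1 and 2]{BP}}]\label{thm:known}
For Ex.~\ref{ex:ptp},
\[
\Cc(q,\tau,\delta)=J\big(a\,d_*(q,\tau)\big)-J\big(a\,r(q)\big).
\]
If $0<q<1$, $\tau>0$ and $\delta<\frac12$, this is strictly less than the capacity $\Ced=h_2(\tau*\delta)-h_2(\delta)$ with the state known at both ends.
\end{theorem}

\subsection{A Classical Rx That Can Simulate the Qubit}

The four BB84 states form the quantum random access code \cite{ANTV} for the bits $x$ and $x\oplus s$:
\begin{equation}\label{eq:rac}
\rho_{x,s}=\frac12\Big(I+(-1)^x\frac{\mathsf Z+\mathsf X}2+(-1)^{x\oplus s}\frac{\mathsf Z-\mathsf X}2\Big).
\end{equation}
Let $N,N'$ be $\Ber(\delta)$, independent of each other and of everything else, and define
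\begin{equation}\label{eq:V}
V=(V',V'')=(X\oplus N',\ X\oplus S\oplus N).
\end{equation}
The right side of \eqref{eq:rac} is affine in the two signs. Hence an Rx that observes $V$ and prepares $\rho_{V',V'\oplus V''}$ obtains exactly $\bar\rho^{(\delta)}_{X,S}$.

Let $Q$ be any quantum system correlated with the classical pair $(X,S)$. Then
\begin{align}
I(B;Q)&\le I(V;Q),\label{eq:dp}\\
H(B|Q)&\ge\tfrac12H(V|Q),\label{eq:half}\\
H(V|Q)&\ge h_2(\delta)+H(S\oplus N|Q).\label{eq:merge}
\end{align}
The first inequality is data processing. The other two are Lemmas~\ref{lem:half} and~\ref{lem:merge} in the Appendix.

For a PMF $\nu$ of $(X,S)$, set
\begin{gather*}
m_\nu=\E_\nu(-1)^S,\qquad
w_\nu=\big(\E_\nu(-1)^X\big)^2+\big(\E_\nu(-1)^{X\oplus S}\big)^2-1,\\
\Delta_\nu=H_\nu(V)-J(a)-J(am_\nu).
\end{gather*}
If $X$ is constant, then $w_\nu=m_\nu^2$ and $\Delta_\nu=0$. By \eqref{eq:rac}, the average output has squared Bloch length $a^2(1+w_\nu)/2$. Therefore
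\begin{equation}\label{eq:G}
H_\nu(B)=1-G(w_\nu),\qquad\text{where}\quad G(w)=\Phi\Big(\frac{a^2(1+w)}2\Big).
\end{equation}
Note that $1-G((1-2q)^2)=J(a\,r(q))$.

The next proposition reduces $n$ letters to one. It allows a noisy copy of the state, which Sec.~\ref{sec:bc} needs. For Ex.~\ref{ex:ptp} the case $\beta=0$ is enough.

\begin{proposition}\label{prop:single}
Let $(X^n,S^n)$ have any joint PMF, and let $B^n$ be the resulting output. Let $\tilde S^n$ be $S^n$ with independent IID $\Ber(\beta)$ noise added, where $b:=1-2\beta\ge a$. For each $\theta\in[0,1]$ there is a random PMF $\nu$ with $\E m_\nu=\frac1n\sum_i\E(-1)^{S_i}$ such that
\begin{align}
\tfrac1nH(B^n)&\ge\E\Big[\theta H_\nu(B)+\tfrac{1-\theta}2H_\nu(V)\Big],\label{eq:low}\\
\tfrac1nH(\tilde S^n)&\le\E\Big[J(bm_\nu)+\tfrac{1+\theta}2\Delta_\nu\Big].\label{eq:up}
\end{align}
\end{proposition}

\begin{proof}
Put $p=(1+\theta)/2$. Generate $V_i$ from $(X_i,S_i)$ by \eqref{eq:V}, using fresh noise. Let $W_i$ equal $V_i$ with probability $p$ and an erasure otherwise, independently of everything else. Choose $i$ uniformly from $\{1,\dots,n\}$, and let $\nu$ be the conditional PMF of $(X_i,S_i)$ given $W^{i-1}$. The formula for $\E m_\nu$ is immediate.

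Summing the differences $H(B_i^n|W^{i-1})-H(B_{i+1}^n|W^i)$ gives
\[
H(B^n)=\sum_i\Big[H(B_i|B_{i+1}^n,W^{i-1})+p\,I(V_i;B_{i+1}^n|W^{i-1})\Big].
\]
Fix $i$ and the value of $W^{i-1}$, and write $Q=B_{i+1}^n$. The corresponding term is
\[
\theta\big[H(B|Q)+I(V;Q)\big]+(1-\theta)\big[H(B|Q)+\tfrac12I(V;Q)\big].
\]
The first bracket is at least $H_\nu(B)$ by \eqref{eq:dp}. The second is at least $\frac12H_\nu(V)$ by \eqref{eq:half}. This proves \eqref{eq:low}.

The same telescoping gives
\[
H(\tilde S^n)=\sum_i\Big[H(\tilde S_i|\tilde S_{i+1}^n,W^{i-1})+p\,I(V_i;\tilde S_{i+1}^n|W^{i-1})\Big].
\]
Again fix $i$ and the value of $W^{i-1}$. Write $T=\tilde S_{i+1}^n$, and let $m_T$ be the conditional mean of $(-1)^{S_i}$ given $T$. By \eqref{eq:merge}, the corresponding term satisfies
\[
pH_\nu(V)+H(\tilde S|T)-pH(V|T)\le pH_\nu(V)-pJ(a)+\E\big[J(bm_T)-pJ(am_T)\big].
\]
Since $b\ge a$ and $p\le1$, the formula for $F''$ shows that $m\mapsto J(bm)-pJ(am)$ is concave. Jensen's inequality bounds the right side by $J(bm_\nu)+p\Delta_\nu$, which proves \eqref{eq:up}.
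\end{proof}

\subsection{The Non-Causal Capacity}

We can now show that, with enough noise, no dependence of the inputs on the bases lowers the output entropy below its letter-by-letter minimum.

\begin{theorem}[Mrs.\ Gerber's lemma for BB84 states]\label{thm:mgl}
In the setting of Prop.~\ref{prop:single}, assume $1-2\delta\le\frac79(1-2\beta)$. For every $q\in[0,1]$,
\[
H(\tilde S^n)\ge n\,h_2(q*\beta)\quad\Longrightarrow\quad H(B^n)\ge n\,J\big(a\,r(q)\big).
\]
Both relations are equalities when $S^n$ is IID $\Ber(q)$ and $X^n$ is constant.
\end{theorem}

\begin{proof}
The case $a=0$ is trivial, so let $a>0$. Put $w_*=(1-2q)^2$ and
\begin{equation}\label{eq:D}
D_\nu=1-J(bm_\nu)-\Delta_\nu .
\end{equation}
Apply Prop.~\ref{prop:single} with $\theta=1$. Since $1-h_2(q*\beta)=\Phi(b^2w_*)$, we get
\begin{equation}\label{eq:two}
\tfrac1nH(B^n)\ge1-\E G(w_\nu),\qquad \E D_\nu\le\Phi(b^2w_*).
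\end{equation}
Lemma~\ref{lem:comp}(ii) gives $D_\nu\ge\Phi(b^2w_\nu)$, so $\E\Phi(b^2w_\nu)\le\Phi(b^2w_*)$.

Now view $G(w)$ as a function of $\Phi(b^2w)$. Its slope is
\begin{equation}\label{eq:eta}
\eta(w)=\frac{a^2\,\psi\big(a^2(1+w)/2\big)}{2b^2\,\psi(b^2w)},
\end{equation}
which is positive and, by Lemma~\ref{lem:conc}(i), nonincreasing. The function is therefore increasing and concave. Jensen's inequality yields $\E G(w_\nu)\le G(w_*)=1-J(a\,r(q))$. The equality case follows from \eqref{eq:G}.
\end{proof}

\begin{theorem}\label{thm:nc}
For Ex.~\ref{ex:ptp}, the identity
\[
\Cnc(q,\tau,\delta)=\Cc(q,\tau,\delta)=J\big(a\,d_*(q,\tau)\big)-J\big(a\,r(q)\big)
\]
holds for all $\tau\in[0,\frac12]$ in each of the following cases:
\begin{itemize}
\item[(i)] $\frac19\le\delta\le\frac12$ and $q$ is arbitrary;
\item[(ii)] $0<\delta<\frac19$ and $\min\{q,1-q\}\le q_0(\delta)$, for some $q_0(\delta)>0$ depending only on $\delta$.
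\end{itemize}
\end{theorem}

\begin{proof}
Thm.~\ref{thm:known} gives achievability. For a reliable sequence of non-causal codes of rate $R$, the Holevo bound and Fano's inequality give
\[
nR\le H(B^n)-H(B^n|M)+o(n).
\]
Let $\alpha_s=\frac1n\sum_i\E[(-1)^{X_i}\mathbf 1\{S_i=s\}]$. The time-averaged output is $\frac12(I+a\alpha_0\mathsf Z+a\alpha_1\mathsf X)$. Subadditivity and concavity of entropy give
\begin{equation}\label{eq:avg}
H(B^n)\le nJ\Big(a\sqrt{\alpha_0^2+\alpha_1^2}\Big).
\end{equation}
The pair $(\alpha_0,\alpha_1)$ is feasible in the definition of $d_*$, so $H(B^n)\le nJ(a\,d_*(q,\tau))$. Given any value of $M$, the states are still IID. It therefore remains to prove
\begin{equation}\label{eq:goal}
H(B^n)\ge nJ(a\,r(q))\quad\text{whenever $S^n$ is IID $\Ber(q)$.}
\end{equation}

In case (i), this is Thm.~\ref{thm:mgl} with $\beta=0$.

In case (ii), again take $\beta=0$. For $q\in\{0,1\}$, \eqref{eq:goal} is the trivial bound $H(B^n)\ge nh_2(\delta)$. For the other $q$, choose $w_0\in[a^2,1)$ with $\psi(w_0)\ge a^2/(1-a^2)$. We claim that if $w_*=(1-2q)^2\in(w_0,1)$ is close enough to $1$, then every $\nu$ satisfies
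\begin{equation}\label{eq:tangent}
G(w_\nu)\le G(w_*)+\eta(w_*)\big(D_\nu-\Phi(w_*)\big).
\end{equation}
If $w_\nu\ge w_0$, use the tangent at $w_*$, which is an upper bound by Lemma~\ref{lem:conc}(ii), and then Lemma~\ref{lem:comp}(iii). If $w_\nu<w_0$, note that $D_\nu-\Phi(w_*)\ge-3$. It is then enough that $3\eta(w_*)\le G(w_*)-G(w_0)$. As $w_*\to1$, the right side has a positive limit, while $\eta(w_*)\to0$ because $a<1$ and $\psi(w_*)\to\infty$. This proves the claim.

The bounds \eqref{eq:two} hold for every $\delta$. Averaging \eqref{eq:tangent} and using them gives \eqref{eq:goal}.
\end{proof}

We do not claim that anything changes at $\delta=\frac19$. This proof cannot reach $\delta=0$, however. There $\Delta_\nu=H_\nu(X|S)$, which has infinite slope at constant inputs.

\subsection{What Entanglement Recovers}

Inequalities \eqref{eq:half} and \eqref{eq:merge} also give a bound that needs no assumption on the noise and survives quantum side information. Let $E$ be the output of the classical channel that delivers $S\oplus N$ with probability $\frac12$ and an erasure otherwise.

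\begin{proposition}\label{prop:complete}
Let $\delta\in[0,\frac12]$, and let the classical pair $(X^n,S^n)$ be arbitrarily correlated with a quantum system $Q$. Then
\[
H(B^n|Q)\ge nh_2(\delta)+I(S^n;E^n|Q).
\]
\end{proposition}

\begin{proof}
For one letter, \eqref{eq:half} and \eqref{eq:merge} give
\[
H(B|Q)\ge h_2(\delta)+\tfrac12I(S;S\oplus N|Q)=h_2(\delta)+H(E|Q)-H(E|S).
\]
Here $H(E|S)$ is a constant of the channel. Using $(Q,E^{i-1},B_{i+1}^n)$ as side information, we obtain
\[
H(E^{i-1}B_i^n|Q)-H(E^iB_{i+1}^n|Q)\ge h_2(\delta)-H(E|S).
\]
Summing over $i$ proves the claim.
\end{proof}

\begin{theorem}\label{thm:ea}
Consider Ex.~\ref{ex:ptp} with $\tau=\frac12$ and any $q\in[0,1]$, $\delta\in[0,\frac12]$. Then
\begin{equation}\label{eq:ea}
\Cea=1-\tfrac12h_2(\delta)-\tfrac12h_2(q*\delta),
\end{equation}
and a causal encoder using one Bell pair per channel use achieves this rate. Moreover,
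\begin{equation}\label{eq:quarter}
\Cnc-\Cc\le\tfrac34(\Cea-\Cc).
\end{equation}
In particular, $\Cnc<\Cea<\Ced$ whenever $0<q<1$ and $\delta<\frac12$.
\end{theorem}

\begin{proof}
We prove the converse to \eqref{eq:ea}, then achievability, and then \eqref{eq:quarter}.

Let $Q$ be the Rx's share of the entangled state. The Tx's measurement does not change the marginal on $Q$, so $M$, $S^n$ and $Q$ remain independent. By Prop.~\ref{prop:complete},
\[
I(M;B^nQ)=I(M;B^n|Q)\le n-H(B^n|QM)\le n-nh_2(\delta)-\tfrac n2\big[h_2(q*\delta)-h_2(\delta)\big].
\]
The Holevo bound and Fano's inequality complete the converse.

To send a letter $(u_0,u_1)\in\{0,1\}^2$ in state $s$, the Tx measures its half of $(\ket{00}+\ket{11})/\sqrt2$ in basis $s$. On outcome $k$ it inputs $k\oplus u_s$, which is a uniform bit. The Rx's half is then in state $\rho_{k,s}$. Averaged over $k$ and $s$, the Rx holds
\[
\tfrac14\big(I+a(1-q)(-1)^{u_0}\,\mathsf Z\otimes\mathsf Z+aq(-1)^{u_1}\,\mathsf X\otimes\mathsf X\big).
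\]
These four states are diagonal in the Bell basis and average to $I/4$. Each has eigenvalues $(1\pm a)/4$ and $(1\pm a(1-2q))/4$. A Bell measurement thus creates a classical memoryless channel whose mutual information under uniform inputs is \eqref{eq:ea}.

For \eqref{eq:quarter}, condition an unassisted code on its message and apply Prop.~\ref{prop:single} with $\beta=0$ and $\theta=\frac14$. Lemma~\ref{lem:comp}(i) gives $w_\nu\le m_\nu^2$, so
\begin{align*}
\tfrac1nH(B^n)&\ge\E\Big[\tfrac14\big(1-G(m_\nu^2)\big)+\tfrac38\big(J(a)+J(am_\nu)+\Delta_\nu\big)\Big],\\
h_2(q)&\le\E\Big[J(m_\nu)+\tfrac58\Delta_\nu\Big].
\end{align*}
Eliminating $\E\Delta_\nu$ yields $\frac1nH(B^n)\ge\frac35h_2(q)+\E g(m_\nu)$, where
\[
g(m)=\tfrac14\big(1-G(m^2)\big)+\tfrac38\big(J(a)+J(am)\big)-\tfrac35J(m).
\]
By Lemma~\ref{lem:conc}(iii),
\[
\frac{1-m^2}{2\kappa}\,g''(m)\ge-\frac5{24}-\frac38+\frac35=\frac1{60},
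\]
so $g$ is convex. Since $\E m_\nu=1-2q$, Jensen's inequality gives
\[
\tfrac1nH(B^n|M)\ge\tfrac14(1-\Cc)+\tfrac34(1-\Cea).
\]
Together with $I(M;B^n)\le n-H(B^n|M)$, this proves \eqref{eq:quarter}.

Finally, with $m=1-2q$,
\[
\Cc=\Phi\Big(\frac{a^2+a^2m^2}2\Big),\qquad \Cea=\frac{\Phi(a^2)+\Phi(a^2m^2)}2,\qquad \Ced=\Phi(a^2).
\]
The strict inequalities follow because $\Phi$ is strictly convex and increasing.
\end{proof}

For $q=\tau=\frac12$ and $\delta=\frac19$, the values are $\Cc=\Cnc\approx0.231$, $\Cea\approx0.248$ and $\Ced\approx0.497$. For $q=\tau=\frac12$ and $\delta=0$, we obtain $0.399\le\Cnc\le0.475$, while $\Cea=\frac12$ and $\Ced=1$.

\section{When Coset Codes Are Optimal over a $3$-CQBC}\label{sec:bc}

Thm.~\ref{thm:mgl} and Prop.~\ref{prop:complete} do not require IID states. They therefore apply when the bases are set by other users' codewords.

\begin{ex}[\cite{BP}]\label{ex:bc}
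The Tx has independent messages $M_1,M_2,M_3$ and inputs three bits $(x_1,x_2,x_3)$. Rx~$1$ obtains a qubit $B$ in state $\bar\rho^{(\delta_1)}_{x_1,\,x_2\oplus x_3}$. For $k=2,3$, Rx~$k$ obtains $Y_k=x_k\oplus N_k$, with independent noise $N_k\sim\Ber(\delta_k)$. The first input has average Hamming cost at most $\tau\in(0,\frac12]$. We assume $\delta_1\in[0,\frac12]$ and $0\le\delta_2\le\delta_3<\frac12$.
\end{ex}

In this section $a=1-2\delta_1$ and $S=X_2\oplus X_3$. Let $C_k=1-h_2(\delta_k)$ for $k=2,3$, and put
\[
C_1=h_2(\tau*\delta_1)-h_2(\delta_1),\qquad
\Cj=J\Big(\frac{a(1-2\tau)}{\sqrt2}\Big)-h_2(\delta_1),\qquad
\gamma=\frac{1-h_2(\delta_1)}2 .
\]
Let $R_1^*$ be the largest $R_1$ such that $(R_1,C_2,C_3)$ lies in the capacity region. It is shown in \cite{BP}, for $\delta_2<\delta_3$, that $R_1^*\ge C_1$ if $C_1+C_2<\Cj$.

There are two natural strategies. With nested coset codes, $S^n$ lies in a code of rate $C_2$, and Rx~$1$ can decode it. Alternatively, the Tx can treat $S^n$ as the IID state of Ex.~\ref{ex:ptp}. Since the Tx knows all three messages, it might hope to beat both by precoding. The next theorem gives two regimes in which it cannot.

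We use the classical Mrs.\ Gerber's lemma \cite{WZ} in two forms. First, $y\mapsto h_2(t*h_2^{-1}(y))$ is convex on $[0,1]$ for each $t$. Second, for independent IID $\Ber(t)$ noise,
\[
H(X^n\oplus N^n|U)\ge nh_2\big(t*h_2^{-1}(H(X^n|U)/n)\big).
\]

\begin{theorem}\label{thm:bc}
For Ex.~\ref{ex:bc},
\begin{equation}\label{eq:outer}
R_1^*\le\min\big\{C_1,\ \Cj-\min\{C_2,\gamma\}\big\}.
\end{equation}
\begin{itemize}
\item[(i)] If $C_2\le\gamma$, then $R_1^*=\min\{C_1,\Cj-C_2\}$, and nested coset codes for Rxs $2$ and $3$ achieve it.
\item[(ii)] If $1-2\delta_1\le\frac79(1-2\delta_2)$, then $R_1^*=\Cc(\frac12,\tau,\delta_1)$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Converse.} Take codes with vanishing error and rates tending to $(R_1,C_2,C_3)$. For $k=2,3$, Fano's inequality gives $H(Y_k^n|M_k)\le nh_2(\delta_k)+o(n)$. Since $\delta_k<\frac12$, Mrs.\ Gerber's lemma forces
\begin{equation}\label{eq:rigid}
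H(X_k^n|M_k)=o(n).
\end{equation}
Hence $I(M_1;S^n)\le I(M_1;X_2^nX_3^n|M_2M_3)=o(n)$. It follows that
\[
nR_1\le I(M_1;B^n|S^n)+o(n)\le\sum_i\big[H(B_i|S_i)-h_2(\delta_1)\big]+o(n)\le nC_1+o(n),
\]
where the last step uses the cost constraint and concavity of $h_2$.

Let $\Gamma=(M_1,M_3,X_3^n)$. By \eqref{eq:rigid}, $H(M_2|\Gamma)\ge nC_2-o(n)$. Since $Y_2^n\oplus X_3^n=S^n\oplus N_2^n$ and Rx~$2$ decodes $M_2$,
\begin{equation}\label{eq:full}
H(S^n\oplus N_2^n|\Gamma)=H(Y_2^n|\Gamma)\ge I(M_2;Y_2^n|\Gamma)+nh_2(\delta_2)\ge n-o(n).
\end{equation}
Inequality \eqref{eq:avg} holds for any state distribution, and the cost constraint gives $\alpha_0+\alpha_1\ge1-2\tau$. Using also $H(B^n|M_1)\ge H(B^n|\Gamma)$, we get
\begin{equation}\label{eq:R1}
nR_1\le nJ\Big(\frac{a(1-2\tau)}{\sqrt2}\Big)-H(B^n|\Gamma)+o(n).
\end{equation}

To prove \eqref{eq:outer}, choose $\beta\in[\delta_2,\frac12]$ with $1-h_2(\beta)=\min\{C_2,\gamma\}$. Let $\tilde S^n$ be $S^n$ with IID $\Ber(\beta)$ noise added. Further noise cannot lower the entropy in \eqref{eq:full}, so
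\[
I(S^n;\tilde S^n|\Gamma)\ge n\min\{C_2,\gamma\}-o(n).
\]
We next compare $\tilde S$ with $E$. This is an instance of the fact that a binary symmetric channel is least capable among symmetric binary-input channels of its capacity \cite{GNSW}, and we include the short argument. The function $y\mapsto h_2(t*h_2^{-1}(y))-y$ is convex, nonnegative and zero at $y=1$. It is therefore nonincreasing. Since $h_2(\beta)\ge\frac12(h_2(\delta_1)+1)$, every $S\sim\Ber(t)$ satisfies
\[
I(S;\tilde S)=h_2(t*\beta)-h_2(\beta)\le\tfrac12\big[h_2(t*\delta_1)-h_2(\delta_1)\big]=I(S;E).
\]
With $T_i=(\Gamma,E^{i-1},\tilde S_{i+1}^n)$, replacing one output at a time gives
\[
I(S^n;E^n|\Gamma)-I(S^n;\tilde S^n|\Gamma)=\sum_i\big[I(S_i;E_i|T_i)-I(S_i;\tilde S_i|T_i)\big]\ge0.
\]
Prop.~\ref{prop:complete} now yields $H(B^n|\Gamma)\ge nh_2(\delta_1)+n\min\{C_2,\gamma\}-o(n)$. Substituting in \eqref{eq:R1} completes the proof of \eqref{eq:outer}.

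In case (ii), fix $q<\frac12$. By \eqref{eq:full} and Markov's inequality, with probability $1-o(1)$ the value of $\Gamma$ leaves $S^n\oplus N_2^n$ with entropy at least $nh_2(q*\delta_2)$. Applying Thm.~\ref{thm:mgl} with $\beta=\delta_2$ to each such value gives $H(B^n|\Gamma)\ge nJ(a\,r(q))-o(n)$. Substitute in \eqref{eq:R1} and let $q\to\frac12$. Since $d_*(\frac12,\tau)=(1-2\tau)/\sqrt2$, the result is $R_1\le\Cc(\frac12,\tau,\delta_1)$.

\emph{Achievability.} We use random codes designed for a cost slightly below the constraint. By Markov's inequality, some realization meets the constraint and has small error. All rates are continuous in $\tau$, so we suppress this slack and assume $\tau<\frac12$.

In case (ii), give Rxs $2$ and $3$ independent uniform random codebooks. Averaged over these codebooks, $S^n$ is IID uniform and independent of $M_1$. A causal code from Thm.~\ref{thm:known} then serves Rx~$1$.

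In case (i), use the nested coset construction of \cite{PP,BP}. Let
\[
X_2^n=M_2\mathbf G\oplus\mathbf d_2,\qquad X_3^n=(M_3,0,\dots,0)\mathbf G\oplus\mathbf d_3,
\]
where the binary matrix $\mathbf G$ and the shifts $\mathbf d_2,\mathbf d_3$ are uniform and independent. Take $R_3\le R_2$ with $R_k$ just below $C_k$. Then $S^n$ is a uniformly chosen word of a code of rate $R_2$. In each of these three codes the words are uniform and pairwise independent, so Rxs $2$ and $3$ decode reliably.

Split the first message as in \cite{GRUW}. That is, send $X_1=U\oplus U'$, using independent IID codebooks with $U\sim\Ber(t)$, $U'\sim\Ber(t')$ and $t*t'=\tau$. Rx~$1$ decodes $U^n$, then $S^n$, then $U'^n$. At each stage the words already decoded are side information, and averaging over the later codebooks leaves a memoryless CQ channel. The CQ random coding theorem achieves the Holevo information with pairwise independent codewords \cite{HN}. The gentle measurement lemma allows the three decoders to be run in succession \cite{Winter}. The scheme therefore works if $R_2<I(S;B|U)$ and
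\[
R_1<I(U;B)+I(U';B|U,S)=\Cj-I(S;B|U).
\]
As $t$ goes from $0$ to $\tau$, the quantity $I(S;B|U)$ moves continuously from $I(S;B)=\Cj-C_1$ to
\[
I(S;B|X_1)=\Phi(a^2)-\Phi(a^2/2)\ge\tfrac12\Phi(a^2)=\gamma\ge C_2.
\]
We can thus choose $t$ so that $I(S;B|U)=\max\{C_2,\Cj-C_1\}$. This meets \eqref{eq:outer}.
\end{proof}

In particular, the sufficient condition of \cite{BP} is also necessary, up to its boundary, in a range that contains their numerical example.

\begin{corollary}
In Ex.~\ref{ex:bc}, suppose $\Cj-C_1<\gamma$. Then $(C_1,C_2,C_3)$ is in the capacity region if and only if $C_1+C_2\le\Cj$. For $\tau=0.05$ and $\delta_1=0$, we have $\Cj-C_1\approx0.398<\gamma=\frac12$, and the condition reads $\delta_2\ge h_2^{-1}(1+C_1-\Cj)\approx0.147$.
\end{corollary}

\begin{proof}
If $C_2\le\Cj-C_1$, apply Thm.~\ref{thm:bc}(i). Otherwise \eqref{eq:outer} gives $R_1^*<C_1$.
\end{proof}

\appendices
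\section{Auxiliary Entropy and Convexity Lemmas}

\subsection{Quantum Side Information}

The first proof moves to a purifying system, as is usual in channel duality \cite{Renes}.

\begin{lemma}\label{lem:half}
Let $V$ be a four-valued classical variable correlated with a quantum system $Q$, and let $B$ be prepared in the BB84 state labelled by $V$. Then $H(V|Q)\le2H(B|Q)$.
\end{lemma}

\begin{proof}
Label $\ket0,\ket+,\ket1,\ket-$ by $v=0,1,2,3$. In a suitable eigenbasis $\ket{e_0},\ket{e_1}$ of $\mathsf Y$, these vectors equal $(\ket{e_0}+\mathrm i^v\ket{e_1})/\sqrt2$ up to phases. Write the state of $VQ$ as $\sum_v\proj v\otimes\omega_v$, and let $\ket{\phi_v}_{QP}$ purify $\omega_v$. Define
\[
\ket\Psi=\sum_v\ket v_A\ket{\phi_v}_{QP},\qquad
\mathsf U=\sum_v\mathrm i^v\proj v_A,\qquad
\sigma_k=\mathsf U^k\big(\tr_Q\proj\Psi\big)\mathsf U^{-k}\quad(k\in\mathbb Z_4).
\]
Each $\sigma_k$ has entropy $H(Q)$. The vector $(\ket\Psi\ket{e_0}+\mathsf U\ket\Psi\ket{e_1})/\sqrt2$ purifies $BQ$ and has marginal $\frac12(\sigma_0+\sigma_1)$ on $AP$. So each $\frac12(\sigma_k+\sigma_{k+1})$ has entropy $H(BQ)$. Finally, $\frac14\sum_k\sigma_k=\sum_v\proj v\otimes\tr_Q\proj{\phi_v}$ has entropy $H(VQ)$.

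Label $k=0,1,2,3$ by $(K_1,K_2)=00,01,11,10$. Let $K_1,K_2$ be independent uniform bits, and prepare a system $O$ in state $\sigma_k$. Fixing either bit leaves two adjacent values of $k$. Hence
\[
I(K_1K_2;O)=H(V|Q),\qquad I(K_1;O|K_2)=I(K_2;O|K_1)=H(B|Q).
\]
Independence and strong subadditivity give $I(K_1;O)\le I(K_1;O|K_2)$. The chain rule completes the proof.
\end{proof}

\begin{lemma}\label{lem:merge}
For $V$ as in \eqref{eq:V}, $H(V|Q)\ge h_2(\delta)+H(S\oplus N|Q)$.
\end{lemma}

\begin{proof}
Put $\mathsf h(A)=-\tr A\log_2A$. For positive semidefinite $A_0,A_1,C$,
\begin{equation}\label{eq:submod}
\mathsf h(C+A_0)+\mathsf h(C+A_1)\ge\mathsf h(C+A_0+A_1)+\mathsf h(C).
\end{equation}
Indeed, for $C>0$ the derivative of $\mathsf h(C+tA_0)$ in $t$ is $-\tr A_0\log_2(C+tA_0)-\tr A_0/\ln2$. By operator monotonicity of the logarithm, it does not increase when $A_1$ is added to $C$. Integrate over $t\in[0,1]$, and use continuity for singular $C$.

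Write the state of $XSQ$ as $\sum_{x,s}\proj{x,s}\otimes\omega_{x,s}$, and let $\omega_s=\omega_{0,s}+\omega_{1,s}$. The block of $VQ$ with $V'=x$ and $V'\oplus V''=s$ is
\[
\Omega_s+a\,\omega_{x,s},\qquad\text{where}\quad\Omega_s=\delta^2\omega_s+\delta(1-\delta)\omega_{1-s}.
\]
Apply \eqref{eq:submod} for each $s$. It shows that $H(VQ)$ does not increase when $(\omega_{0,s},\omega_{1,s})$ is replaced by $(\omega_s,0)$, that is, when $X$ is replaced by $0$. After this replacement $V=(N',S\oplus N)$, and the state of $SQ$ is unchanged.
\end{proof}

\subsection{The Price of the Classical Rx}

\begin{lemma}\label{lem:comp}
Let $0<a\le b\le1$, and let $D_\nu$ be as in \eqref{eq:D}.
\begin{itemize}
\item[(i)] Every $\nu$ satisfies $w_\nu\le m_\nu^2$.
\item[(ii)] If $a\le\frac79b$, then $D_\nu\ge\Phi(b^2w_\nu)$ for every $\nu$.
\item[(iii)] If $a<b=1$, then $D_\nu\ge\Phi(w_\nu)$ whenever $w_\nu>0$ and $\psi(w_\nu)\ge a^2/(1-a^2)$.
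\end{itemize}
\end{lemma}

\begin{proof}
Drop the subscript $\nu$, and set
\[
u=|\E(-1)^X|,\quad u'=|\E(-1)^{X\oplus S}|,\quad e=1-u,\quad e'=1-u',\quad\mu=u+u'-1.
\]
Any signs $\xi,\xi'$ satisfy $\xi\xi'\ge\xi+\xi'-1$, so $|m|\ge\mu$. Also $w=\mu^2-2ee'$, and $w\le0$ if $\mu\le0$. This proves (i).

Subadditivity gives $H(V)\le J(au)+J(au')$. Therefore
\begin{equation}\label{eq:Dlow}
D\ge\big[F(bm)-F(am)\big]+F(au)+F(au')-F(a).
\end{equation}
The bracket is nonnegative and nondecreasing in $|m|$.

\emph{Case 1: $\mu\ge0$.} We may replace $m$ by $\mu$ in \eqref{eq:Dlow}. It then suffices to show
\begin{equation}\label{eq:need}
\Phi(b^2\mu^2)-\Phi(b^2w)\ge F(a)+F(a\mu)-F(au)-F(au').
\end{equation}
With $f(v)=a^2/(1-a^2v^2)$, this reads
\[
\kappa b^2\int_w^{\mu^2}\psi(b^2t)\,dt\ge2\kappa\int_0^e\!\int_0^{e'}f(1-x-y)\,dy\,dx .
\]
Both sides vanish if $ee'=0$. Otherwise, divide by $2\kappa ee'$. The left side becomes the mean of $b^2\psi(b^2t)$ on $[w,\mu^2]$, and the right side becomes a mean of $f$ on $[\mu,1]$. For $b=1$ the first is at least $\psi(w)$ and the second at most $f(1)$. This proves (iii), since $w>0$ implies $\mu>0$.

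For (ii), convexity of $\psi$ and $ee'\le(1-\mu)^2/4$ show that the left mean is at least
\[
b^2\psi\big(b^2(\mu^2-ee')\big)\ge b^2K(b\mu),\qquad K(y):=\psi\Big(y^2-\frac{(1-y)^2}4\Big).
\]
The right mean is taken with a trapezoidal density. This density is symmetric about the midpoint $v_0$ of $[\mu,1]$ and nonincreasing in the distance from $v_0$. By convexity, $f(v_0+t)+f(v_0-t)$ is nondecreasing in $t\ge0$. Chebyshev's integral inequality therefore bounds the right mean by the uniform mean of $f$ on $[\mu,1]$.

Next, $f(v)\le b^2f_0(bv)$, where $f_0(v)=49/(81-49v^2)$ is increasing on $[0,1]$. The uniform mean is thus at most $b^2L(b\mu)$, where
\[
L(y):=\frac1{1-y}\int_y^1f_0(v)\,dv=\frac7{18(1-y)}\ln\frac{8(9-7y)}{9+7y},\qquad L(1)=\frac{49}{32}.
\]
It remains to check that $L\le K$ on $[0,1)$. Both functions increase, so the following values suffice. They use $\psi(t)=\artanh(\sqrt t)/\sqrt t$ and $\psi(-t)=\arctan(\sqrt t)/\sqrt t$ for $t>0$.
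\[
\begin{array}{l|ccccccc}
\text{interval}&[0,.3]&[.3,.5]&[.5,.6]&[.6,.7]&[.7,.8]&[.8,.9]&[.9,1]\\\hline
L\text{ at right end}\le&0.892&0.979&1.039&1.113&1.210&1.342&1.532\\
K\text{ at left end}\ge&0.927&0.989&1.070&1.133&1.222&1.362&1.630
\end{array}
\]

\emph{Case 2: $\mu<0$.} By \eqref{eq:Dlow}, it suffices to show that
\[
\Xi(u)=F(au)+F(au')-F(a)-\Phi\big(b^2(u^2+u'^2-1)\big)
\]
is nonnegative for $0\le u\le1-u'$. At $u=1-u'$, this is \eqref{eq:need} with $\mu=0$. Moreover,
\[
\Xi'(u)=2\kappa u\big[a^2\psi(a^2u^2)-b^2\psi(b^2w)\big].
\]
Here $u^2-1\le b^2w\le0$, so the tangent to $\psi$ at $0$ gives $\psi(b^2w)\ge(2+u^2)/3$. On the other hand,
\[
\frac{a^2}{b^2}\psi(a^2u^2)\le\frac{49}{81}\psi\Big(\frac{49}{81}u^2\Big)\le\frac{2+u^2}3 .
\]
The last step follows from convexity in $u^2$ and the endpoint values $\frac{49}{81}<\frac23$ and $L(0)<1$. Thus $\Xi'\le0$, and $\Xi\ge0$ throughout.
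\end{proof}

\subsection{Convexity}

\begin{lemma}\label{lem:conc}
Let $G$ and $\eta$ be as in \eqref{eq:G} and \eqref{eq:eta}.
\begin{itemize}
\item[(i)] If $0<a\le\frac79b$ and $b\le1$, then $\eta$ is nonincreasing on $[-1,1)$.
\item[(ii)] If $0<a<b=1$, then $\eta$ is nonincreasing on $[a^2,1)$.
\item[(iii)] For $0\le a\le1$ and $|m|<1$, $\ \dfrac{d^2}{dm^2}G(m^2)\le\dfrac56\cdot\dfrac{2\kappa}{1-m^2}$.
\end{itemize}
\end{lemma}

\begin{proof}
For $0\le v<1$, the power series of $\psi$ gives
\begin{equation}\label{eq:series}
1\le\psi(v)\le1+\frac v{3(1-v)},\qquad
\psi'(v)\le\frac13+\frac v{2(1-v)}\le\frac1{2(1-v)}.
\end{equation}
Let $\ell=\psi'/\psi$, which is positive and increasing by log-convexity, and let $\lambda=a^2/2$. Then $\eta'(w)\le0$ is equivalent to
\begin{equation}\label{eq:ell}
\lambda\,\ell\big(\lambda(1+w)\big)\le b^2\ell(b^2w).
\end{equation}
Under (ii) we have $\lambda(1+w)\le a^2\le w$, so \eqref{eq:ell} holds.

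Under (i) we have $\lambda\le0.31\,b^2$. With $t=b^2w$, it suffices to show $0.31\,\ell(0.31(1+t))\le\ell(t)$. We use \eqref{eq:series} and consider three ranges.
\begin{itemize}
\item For $-1\le t\le0$, the left side is at most $0.31\,\psi'(0.31)<0.18$. The right side is at least $\ell(-1)=\frac12-\frac1\pi>0.18$.
\item For $0\le t\le\frac12$, the left side is at most $0.31\,\psi'(\frac12)<\frac13=\ell(0)$.
\item For $t\ge\frac12$, we have $0.31(1+t)\le t$.
\end{itemize}

For (iii), put $v=\lambda(1+m^2)$. The second derivative equals $2\kappa[\lambda\psi(v)+2\lambda^2m^2\psi'(v)]$, which increases with $\lambda$. We may therefore take $\lambda=\frac12$, so that $1-m^2=2(1-v)$. By \eqref{eq:series},
\[
\frac{1-m^2}{2\kappa}\frac{d^2}{dm^2}G(m^2)\le(1-v)\psi(v)+m^2(1-v)\psi'(v)\le1-\frac{2v}3+\frac{m^2}2=\frac23+\frac{m^2}6\le\frac56 .\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
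\bibitem{Shannon} C.~E. Shannon, ``Channels with side information at the transmitter,'' \emph{IBM J. Res. Dev.}, vol.~2, 1958.
\bibitem{GP} S.~I. Gel'fand and M.~S. Pinsker, ``Coding for channel with random parameters,'' \emph{Probl. Control Inf. Theory}, vol.~9, 1980.
\bibitem{BCN} H.~Boche, N.~Cai, and J.~N\"otzel, ``The classical-quantum channel with random state parameters known to the sender,'' \emph{J. Phys. A}, vol.~49, 2016, arXiv:1506.06479.
\bibitem{BP} I.~Bernard and A.~Padakandla, ``Rate loss in quantum channels with classical state and applications for quantum broadcast channels,'' arXiv:2606.07409, 2026.
\bibitem{WZ} A.~D. Wyner and J.~Ziv, ``A theorem on the entropy of certain binary sequences and applications: Part I,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, 1973.
\bibitem{Dupuis} F.~Dupuis, ``Coding for quantum channels with side information at the transmitter,'' arXiv:0805.3352, 2008.
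\bibitem{YJ} Y.~Yao and S.~A. Jafar, ``Quantum entanglement assistance improves the capacity and activates the zero-error capacity of classical channels with causal CSIT,'' arXiv:2603.20416, 2026.
\bibitem{GN} A.~Gohari and C.~Nair, ``Outer bounds for multiuser settings: The auxiliary receiver approach,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, 2022.
\bibitem{AG} R.~Ahlswede and P.~G\'acs, ``Spreading of sets in product spaces and hypercontraction of the Markov operator,'' \emph{Ann. Probab.}, vol.~4, 1976.
\bibitem{PP} A.~Padakandla and S.~S. Pradhan, ``Achievable rate region for three user discrete broadcast channel based on coset codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018.
\bibitem{ANTV} A.~Ambainis, A.~Nayak, A.~Ta-Shma, and U.~Vazirani, ``Dense quantum coding and quantum finite automata,'' \emph{J. ACM}, vol.~49, 2002.
\bibitem{GNSW} Y.~Geng, C.~Nair, S.~Shamai, and Z.~V. Wang, ``On broadcast channels with binary inputs and symmetric outputs,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.
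\bibitem{GRUW} A.~J. Grant, B.~Rimoldi, R.~L. Urbanke, and P.~A. Whiting, ``Rate-splitting multiple access for discrete memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~47, 2001.
\bibitem{HN} M.~Hayashi and H.~Nagaoka, ``General formulas for capacity of classical-quantum channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, 2003.
\bibitem{Winter} A.~Winter, ``The capacity of the quantum multiple-access channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~47, 2001.
\bibitem{Renes} J.~M. Renes, ``Duality of channels and codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018.
\end{thebibliography}

\end{document}
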